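\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\EP}{\mathbb{E}^{\mathbb{P}}}
\newcommand{\EQ}{\mathbb{E}^{\mathbb{Q}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Zt}{\widetilde{Z}}
\newcommand{\cu}{\underline{c}}
\newcommand{\Vu}{\underline{V}}

\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}[assumption]{Lemma}
\newtheorem{proposition}[assumption]{Proposition}
\newtheorem{theorem}[assumption]{Theorem}
\newtheorem{corollary}[assumption]{Corollary}

\title{Optimal ladders of fixed-term deposits and the existence of a preference-free pricing kernel}
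\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a utility-maximizing investor in a Black--Scholes market who can buy riskless fixed-term deposits of every remaining maturity at each of finitely many equidistant dates. The deposits earn a premium that depends on their term and can be neither sold nor pledged. Consumption and terminal wealth are bounded from below. A sequence of scalar equations links the deposit prices to a function of the term, which we call the ratchet profile. If the profile is concave, we solve the problem exactly for all utility functions with non-increasing absolute risk aversion, under Inada and growth conditions. All these investors use the same path-dependent pricing kernel, and their optimal plans contain a ratchet guarantee. When no term is redundant, concavity is also necessary: without it, even logarithmic investors with different horizons have no common kernel. Every positive, strictly increasing curve of forward premia has a concave profile if the premia are scaled down sufficiently or if the market price of risk is sufficiently small. For concave profiles that are steep enough near zero, we also find the value of the problem in which the investor chooses the grid of dates freely.
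\end{abstract}

\section{Introduction}

\quad\,\,\textbf{Motivation.} An insurer or a retiree who invests in fixed-term securities rarely does so only once. New positions are added every year, with several maturities at a time, while the old ones are still locked. The resulting portfolio is called a ladder. Longer terms usually pay a higher illiquidity premium, but money locked for longer cannot be used if the market falls in the meantime.

The tractable models of \cite{DS16} and \cite{H25} have one purchase date and one maturity. With $n$ dates, the investor's state consists of liquid wealth and up to $n$ outstanding face values. Each date brings up to $n$ irreversible decisions, and the solvency constraint can bind before each maturity. It is therefore not clear that anything of the martingale approach remains explicit.

\textbf{Goal.} We ask when the ladder problem can be solved like a complete-market problem, by inserting one pricing kernel, the same for all investors, into the inverse marginal utilities. When it can, we want the kernel and the optimal ladder explicitly.

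\textbf{Literature overview.} Three groups of papers are relevant.

\textit{Portfolio optimization with illiquid assets.} \cite{DS16} introduce a fixed-term asset that is bought at time $0$ and matures at the horizon. \cite{CLZ23} treat loss aversion in that setting. \cite{H25} adds consumption and the lower bounds of \cite{LN06}. In \cite{APW14}, one illiquid asset is traded at Poisson times. Staggered illiquid investments are studied numerically by \cite{DWY24} and with model predictive control by \cite{L22}. We know of no exact solution for repeated purchases with a free choice among overlapping maturities.

\textit{Borrowing constraints and duality.} \cite{HP93} and \cite{EKJ98} show that a ban on borrowing against a given income multiplies the pricing kernel by a non-increasing process. We use this idea, but our investor builds the income stream and keeps enlarging it. The closest solved problem of this kind is that of \cite{MY07}, where a single instrument, a life annuity, is bought repeatedly and irreversibly. For frictionless incomplete markets, \cite{KS06} relate dual optimizers that do not depend on preferences to second-order stochastic dominance.

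\textit{Ratchets and guarantees.} \cite{D95} and \cite{R09} impose that consumption never falls. In a frictionless Black--Scholes market, path-dependent terminal payoffs are inefficient for expected-utility investors \citep{D88,CL00}. The demand for cliquet-style guarantees has therefore been explained with prospect theory \citep{RS18}. In our model such guarantees are optimal under time-separable expected utility.

\textbf{Contribution.} The market is a Black--Scholes market with riskless deposits whose prices depend only on the term. A \emph{profile} $\omega$ defines a kernel as follows: lower the usual kernel as little as possible so that, apart from discounting, its logarithm never rises by more than $\omega(h)$ over $h$ periods. We choose $\omega$ so that this kernel prices the deposits. We prove the following.
\begin{enumerate}
\item If $\omega$ is concave, this kernel solves the problem of every investor with non-increasing absolute risk aversion (Assumption \ref{ass:U}), for any number of dates and any lower bounds. The optimal ladder is given by explicit expectations (Theorem \ref{thm:main}).
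\item If no term is redundant, concavity is necessary for a common kernel, already among logarithmic investors with different horizons (Theorem \ref{thm:nec}).
\item Concavity amounts to successive upper bounds on the deposit prices. It holds for every positive, strictly increasing curve of forward premia when the premia are scaled down enough, and also when the market price of risk is small enough (Proposition \ref{prop:curves}).
\item For concave profiles that are steep enough near zero, the same construction gives the value of the problem with freely chosen dates (Proposition \ref{prop:cont}).
\end{enumerate}
We do not solve the problem for non-concave profiles. Risky fixed-term assets are covered only when their risk is hedgeable, utility is of power type and there are no lower bounds (Corollary \ref{cor:risky}).

\textbf{Paper structure.} Section \ref{sec:frame} sets up the problem and Section \ref{sec:method} contains the main results. Section \ref{sec:power} specializes them to power utility. Section \ref{sec:cont} removes the fixed grid, and Section \ref{sec:concl} concludes. The proofs are in Appendices \ref{app:A} and \ref{app:B}.

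\section{Portfolio optimization framework}\label{sec:frame}

Let $W$ be a Wiener process under $\Prob$, with augmented natural filtration $(\F(t))_{t\in[0,T]}$. The liquid assets are a bank account with rate $r\in\R$ and a stock with drift $\mu$ and volatility $\sigma>0$. We assume $\gamma:=(\mu-r)/\sigma\neq0$ and set
\[
Z(t):=\exp\left(-\gamma W(t)-\tfrac12\gamma^2t\right),\qquad \Zt(t):=e^{-rt}Z(t),\qquad d\Q:=Z(T)\,d\Prob .
\]
Then $W^{\Q}(t):=W(t)+\gamma t$ is a Wiener process under $\Q$.

Deposits are offered at the dates $t_k:=k\Delta$, where $\Delta:=T/n$. We write $\EP_k$ and $\EQ_k$ for conditional expectations given $\F(t_k)$. For $0\le k<l\le n$, a deposit paying one unit at $t_l$ can be bought at $t_k$ for
\[
d(l-k)\,e^{-r(t_l-t_k)} .
\]
The positive numbers $d(1),\dots,d(n)$ form the \emph{price curve}, and $d(0):=1$. The forward premium of term $h$ is $\Delta^{-1}\ln(d(h-1)/d(h))$.

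Positions are expressed in amounts discounted to time $0$. A \emph{ladder} $\psi$ is given by $\F(t_k)$-measurable purchases $q_k(l)\ge0$ of face value maturing at $t_l>t_k$. The holdings are $\psi_k(l):=q_0(l)+\dots+q_k(l)$, and $\psi_{-1}:=0$. Let $\theta$ be the discounted amount in the stock and $c\ge0$ the consumption rate. Both are progressively measurable, with $\int_0^T(\theta^2+c)\,dt<\infty$ a.s. For initial capital $v_0$, discounted liquid wealth is
\begin{equation}\label{eq:X}
X(t)=v_0+\int_0^t\sigma\theta(s)\,dW^{\Q}(s)-\int_0^te^{-rs}c(s)\,ds+\sum_{k:\,t_k\le t}\Big(\psi_{k-1}(k)-\sum_{l>k}d(l-k)q_k(l)\Big).
\end{equation}
The strategy $(\theta,\psi,c)$ is \emph{admissible} if $X\ge0$ on $[0,T]$. This is the solvency requirement of \cite{DS16}. Terminal wealth is $V(T):=e^{rT}X(T)$, and we call $(c,V(T))$ the \emph{plan}.

\begin{assumption}[Preferences]\label{ass:U}
The functions $U_1(t,\cdot)$ and $U_2$ are strictly increasing, strictly concave and continuously differentiable on $(0,\infty)$, and they satisfy the Inada conditions. The function $U_1$ is continuous on $[0,T]\times(0,\infty)$. The inverse marginal utilities $I_1(t,\cdot)$ and $I_2$ satisfy:
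\begin{enumerate}
\item[(i)] $I_1(t,z)+I_2(z)\le K(1+z^{-K})$ for some constant $K$;
\item[(ii)] $y\mapsto I_1(t,e^y)$ and $y\mapsto I_2(e^y)$ are convex.
\end{enumerate}
Utilities are extended to $0$ by their limits. We also allow $U_1\equiv0$, with $I_1\equiv0$.
\end{assumption}

If $U$ is twice differentiable with $U''<0$, the derivative of $I(e^y)$ is $(U'/U'')(I(e^y))$. So (ii) says that absolute risk aversion is non-increasing. Power and logarithmic utilities satisfy the assumption.

Given lower bounds $\cu,\Vu\ge0$, the investor solves
\begin{equation}\label{P}\tag{$P$}
\max_{(\theta,\psi,c)\text{ admissible}}\ \EP\Big[\int_0^TU_1(t,c(t))\,dt+U_2(V(T))\Big]\quad\text{s.t.}\quad c\ge\cu,\quad V(T)\ge\Vu .
\end{equation}
For $n=1$ this is the problem of \cite{H25} with a deterministic fixed-term asset.

\section{Methodology for deriving optimal strategies}\label{sec:method}

\subsection{Budget constraint}

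Let $C_0,\dots,C_n\ge0$ be adapted discounted payments. We say that capital $x_0$ \emph{finances} them if there are a ladder $\psi$ and adapted $x_1,\dots,x_n\ge0$ such that, with $x_{n+1}:=0$,
\begin{equation}\label{eq:B}
x_k+\psi_{k-1}(k)\ \ge\ C_k+\sum_{l>k}d(l-k)q_k(l)+\EQ_k[x_{k+1}],\qquad k=0,\dots,n.
\end{equation}
Here $x_k$ stands for liquid wealth just before $t_k$. The payments of a plan are
\begin{equation}\label{eq:C}
C_k:=\EQ_k\Big[\int_{t_k}^{t_{k+1}}e^{-rt}c(t)\,dt\Big]\quad(k<n),\qquad C_n:=e^{-rT}V(T).
\end{equation}
A \emph{deflator} is an adapted sequence $1=\widehat D_0\ge\widehat D_1\ge\dots\ge\widehat D_n>0$ with $\EQ_k[\widehat D_l]\le d(l-k)\widehat D_k$ for all $k<l$.

\begin{lemma}[Budget constraint]\label{lem:budget}
\leavevmode
\begin{enumerate}
\item[(i)] For an admissible strategy, $v_0$ finances the payments \eqref{eq:C}. Conversely, if $v_0$ finances the payments of a plan with equality in \eqref{eq:B}, then the plan comes from an admissible strategy with
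\begin{equation}\label{eq:Xt}
X(t)=\EQ\Big[x_{k+1}+\int_t^{t_{k+1}}e^{-rs}c(s)\,ds\,\Big|\,\F(t)\Big],\qquad t\in[t_k,t_{k+1}).
\end{equation}
\item[(ii)] If $x_0$ finances $(C_k)$ and $\widehat D$ is a deflator, then $\sum_k\EQ[\widehat D_kC_k]\le x_0$. Equality holds if and only if \eqref{eq:B} holds with equality and, for all indices,
\begin{equation}\label{eq:CS}
x_k(\widehat D_{k-1}-\widehat D_k)=0,\qquad q_k(l)\big(d(l-k)\widehat D_k-\EQ_k[\widehat D_l]\big)=0 .
\end{equation}
\end{enumerate}
\end{lemma}

\subsection{The ratchet kernel and its calibration}\label{sub:kernel}

Let $\xi_k:=\ln(Z(t_k)/Z(t_{k-1}))$. These variables are independent and identically normally distributed, with variance $\nu:=\gamma^2\Delta$, under both $\Prob$ and $\Q$. Put $S_{k,l}:=\xi_{k+1}+\dots+\xi_l$.

A \emph{ratchet profile} is a function $\omega:\{0,\dots,n\}\to\R$ with $\omega(0)=0$. It is \emph{concave} if $\omega(h)-\omega(h-1)$ is non-increasing in $h$. For $k\le l$, define $\eta_{k,k}:=0$ and
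\begin{equation}\label{eq:eta}
\eta_{k,l}:=\min\Big\{\eta_{k,l-1}+\xi_l,\ \min_{k\le j<l}\big(\eta_{k,j}+\omega(l-j)\big)\Big\},\qquad D_{k,l}:=\exp(\eta_{k,l}-S_{k,l}).
\end{equation}
We write $\eta_l:=\eta_{0,l}$ and $D_l:=D_{0,l}$, so that $Z(t_l)D_l=e^{\eta_l}$. The \emph{ratchet kernel} is
\begin{equation}\label{eq:Y}
Y(t):=\Zt(t)D_k\quad\text{for }t\in[t_k,t_{k+1}),\qquad Y(T):=\Zt(T)D_n .
\end{equation}

Equivalently, $\eta_{k,l}$ is the length of a shortest path from $k$ to $l$ in a directed graph. The graph has \emph{market edges} $j-1\to j$ of length $\xi_j$ and \emph{deposit edges} $j\to j+h$ of length $\omega(h)$. In particular,
\begin{equation}\label{eq:sub}
\eta_l\le\eta_k+\eta_{k,l},\qquad\text{that is,}\qquad D_l\le D_kD_{k,l}.
\end{equation}
We say that $\omega$ \emph{generates} the price curve if
\begin{equation}\label{eq:gen}
d(h)=\EP[e^{\eta_h}],\qquad h=1,\dots,n.
\end{equation}
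In that case $\EQ_k[D_{k,l}]=d(l-k)$, and $D$ is a deflator by \eqref{eq:eta} and \eqref{eq:sub}.

The system \eqref{eq:gen} is triangular. Let $\eta^\circ_{k,l}$ be the length of a shortest path from $k$ to $l$ that avoids the deposit edge $k\to l$, and set
\[
\Phi_h(w):=\EP\big[\exp\big(\min\{\eta^\circ_{0,h},w\}\big)\big],\qquad w\in(-\infty,\infty].
\]
The function $\Phi_h$ depends only on $\omega(1),\dots,\omega(h-1)$, and the $h$-th equation reads $\Phi_h(\omega(h))=d(h)$. It is continuous, tends to $0$ at $-\infty$, and is strictly increasing as long as it is below $\Phi_h(\infty)$.

We call the price curve \emph{regular}, or say that no term is redundant, if $d(h)<\Phi_h(\infty)$ at each step $h=1,\dots,n$. This means that each deposit is cheaper than the value implied by the shorter ones. The first two conditions are $d(1)<1$ and $d(2)<d(1)^2$. A regular curve is generated by exactly one profile.

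\subsection{Replication of liabilities by a ladder}

At date $t_k$ it is already known that $\eta_l$ will not exceed
\[
b_k(l):=\min_{0\le j\le k}\big(\eta_j+\omega(l-j)\big),\qquad l\ge k .
\]
With this notation, $\eta_l=\min\{\eta_{l-1}+\xi_l,\,b_{l-1}(l)\}$.

Let $e_0,\dots,e_n:\R\to[0,\infty)$ be convex and non-increasing, with $e_l(y)\le Ke^{K|y|}$ for some $K$. For $1\le k\le n$, a number $y$ and a deterministic vector $b=(b(k),\dots,b(n))$, define
\begin{align}
H_{k,l}(b)&:=\min_{k\le j\le l}\big(b(j)-\eta_{k,j}\big),\notag\\
L_k(y,b)&:=\sum_{l=k}^n\EQ\Big[D_{k,l}\Big(e_l(y+\eta_{k,l})-e_l\big(H_{k,l}(b)+\eta_{k,l}\big)\Big)^+\Big],\label{eq:L}\\
\Psi_k(b)&:=e_k(b(k))+\EQ\big[L_{k+1}(b(k)+\xi_{k+1},b)\big],\label{eq:Psi}
\end{align}
where $L_{n+1}:=0$. Longer vectors are restricted to the indices needed. Note that $L_k(y,b)=0$ for $y\ge b(k)$.

\begin{proposition}[Replicating ladder]\label{prop:rep}
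Let the price curve be generated by a concave profile, and let $e_0,\dots,e_n$ be as above. Then:
\begin{enumerate}
\item[(i)] the smallest capital that finances the payments $C_l=e_l(\eta_l)$ is $x_0=\sum_l\EQ[D_le_l(\eta_l)]$;
\item[(ii)] this capital finances them, with equality in \eqref{eq:B}, through
\begin{equation}\label{eq:ladder}
\psi_k(l)=\Psi_l(b_k)\quad(0\le k<l\le n),\qquad x_k=L_k(\eta_k,b_{k-1})\quad(1\le k\le n);
\end{equation}
\item[(iii)] for $k\ge1$, we have $x_k=0$ whenever $\eta_k=b_{k-1}(k)$. Moreover, $q_k(l)=0$ outside the set $\{l>k:b_k(l)<b_{k-1}(l)\}$, which is empty or of the form $\{k+1,\dots,\ell_k\}$.
\end{enumerate}
\end{proposition}

The amount $\Psi_l(b)$ is the cash needed at $t_l$ if $\eta_l$ reaches its barrier $b(l)$. It covers the payment due then and the liquid portfolio for the next period. New deposits are always bought within a block of the shortest maturities. The block is longer the better the market has done, and it does not depend on the functions $e_l$.

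\subsection{Solution to the main problem}

\begin{theorem}[Solution to \eqref{P}]\label{thm:main}
Let Assumption \ref{ass:U} hold and let the price curve be generated by a concave profile. The constraints in \eqref{P} can be met if and only if
\[
v_0\ \ge\ v_0^{\min}:=\cu\sum_{k<n}d(k)\int_{t_k}^{t_{k+1}}e^{-rt}dt+d(n)e^{-rT}\Vu .
\]
If $v_0>v_0^{\min}$, then:
\begin{enumerate}
\item[(i)] the optimal plan exists, is unique, and equals
\begin{equation}\label{eq:plan}
c^*(t)=\max\{\cu,\,I_1(t,\lambda Y(t))\},\qquad V^*(T)=\max\{\Vu,\,I_2(\lambda Y(T))\},
\end{equation}
where $\lambda>0$ is the unique solution to
\begin{equation}\label{eq:lambda}
\EP\Big[\int_0^TY(t)c^*(t)\,dt+Y(T)V^*(T)\Big]=v_0;
\end{equation}
\item[(ii)] an optimal ladder and its liquid wealth are given by \eqref{eq:ladder} and \eqref{eq:Xt}, with
\begin{equation}\label{eq:e}
\begin{aligned}
e_k(y)&=\EQ\Big[\int_{t_k}^{t_{k+1}}e^{-rt}\max\Big\{\cu,\,I_1\Big(t,\lambda e^{y}\frac{\Zt(t)}{Z(t_k)}\Big)\Big\}dt\Big]\quad(k<n),\\
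e_n(y)&=e^{-rT}\max\{\Vu,\,I_2(\lambda e^{y-rT})\}.
\end{aligned}
\end{equation}
The stock position is the one that replicates \eqref{eq:Xt}.
\end{enumerate}
\end{theorem}

The kernel $Y$ does not depend on the utilities, the lower bounds or the capital. Written out, optimal terminal wealth is
\[
V^*(T)=\max\Big\{\Vu,\ \max_{k<n}I_2\big(\lambda e^{\eta_k+\omega(n-k)-rT}\big),\ I_2\big(\lambda\Zt(T)D_{n-1}\big)\Big\}.
\]
The middle term is a guarantee that is stepped up after good market performance. For $n=1$ the formula has the form found in Proposition 3.6 of \cite{H25}.

\textbf{Remark.} The bound $\Vu$ costs $d(n)e^{-rT}\Vu$. Lemma 3.5 of \cite{H25} gives $e^{-rT}\Vu$ as the minimal capital. That amount is too large when the deposit pays a positive premium, since the deposit alone then meets the bound more cheaply.

\subsection{Necessity of concavity and price curves that satisfy it}

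Suppose that unit capital finances the single payment $1/(Z(t_l)\widehat D_l)$ at $t_l$, where $\widehat D$ is a deflator. By Lemma \ref{lem:budget} and Jensen's inequality, this payment is optimal for a logarithmic investor with horizon $t_l$ who does not consume. So condition (ii) below asks only that these $n$ investors share a kernel.

\begin{theorem}[Existence of a common kernel]\label{thm:nec}
Let the price curve be regular, with profile $\omega$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\omega$ is concave;
\item[(ii)] there is a deflator $\widehat D$ such that, for each $l=1,\dots,n$, unit capital finances the single payment $1/(Z(t_l)\widehat D_l)$ at $t_l$.
\end{enumerate}
In that case $\widehat D=D$.
\end{theorem}

For regular curves there is thus no intermediate case. Either all investors in Assumption \ref{ass:U} use the ratchet kernel, or the logarithmic investors already have no kernel in common.

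For $n\le2$ every regular curve has a concave profile, because $\eta^\circ_{0,2}\le2\omega(1)$ forces $\omega(2)<2\omega(1)$. The next result treats larger $n$.

\begin{proposition}[Price curves with a concave profile]\label{prop:curves}
\leavevmode
\begin{enumerate}
\item[(i)] Let $n\ge3$ and let $d(1),\dots,d(n-1)$ be regular with a concave profile. The whole curve is regular with a concave profile if and only if $d(n)\le\Phi_n\big(2\omega(n-1)-\omega(n-2)\big)$.
\item[(ii)] Fix $n$, $\Delta$ and $0<\delta_1<\dots<\delta_n$, and let $d(h)=\exp(-\varepsilon\Delta(\delta_1+\dots+\delta_h))$. For fixed $\gamma$ and all sufficiently small $\varepsilon>0$, the curve is regular and its profile is strictly concave. Moreover, for $h=1,\dots,n$,
\[
\omega(h)\sim|\gamma|\sqrt{2h\Delta\ln(1/\varepsilon)}\qquad(\varepsilon\downarrow0).
\]
\item[(iii)] For fixed $\varepsilon>0$ and all sufficiently small $|\gamma|>0$, the curve in (ii) is regular and its profile is strictly concave. Moreover, $\omega(h)\to\ln d(h)$ as $\gamma\to0$.
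\end{enumerate}
\end{proposition}

In (ii) and (iii), smallness serves only to verify concavity. The solution in Theorem \ref{thm:main} is then exact. The thresholds depend on the fixed data, including $n$.

\subsection{Summary of the solution method}

\begin{enumerate}
\item Solve $\Phi_h(\omega(h))=d(h)$ for $h=1,\dots,n$ and check that $\omega$ is concave. This step is the same for all investors.
\item Solve the scalar equation \eqref{eq:lambda} for $\lambda$.
\item At each date $t_k$, update $\eta_k$ and $b_k$, and raise the holding of maturity $t_l$ to $\Psi_l(b_k)$.
\item Between dates, consume according to \eqref{eq:plan} and replicate \eqref{eq:Xt}.
\end{enumerate}
Each expectation involved is that of an explicit functional of the market path, and one path of $\eta$ takes $O(n^2)$ operations. No recursion over the space of ladders is needed.

\section{Explicit formulas for power utility functions}\label{sec:power}

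In this section $U_1(t,x)=U_2(x)=x^p/p$ with $p\in(-\infty,1)\setminus\{0\}$, and $\cu=\Vu=0<v_0$. Put
\[
M:=\EP\Big[\int_0^TY(t)^{\frac{p}{p-1}}dt+Y(T)^{\frac{p}{p-1}}\Big],\qquad g(h):=\exp\Big(\frac{rh\Delta-\omega(h)}{1-p}\Big).
\]

\begin{corollary}[Optimal ratchet]\label{cor:power}
Let the price curve be generated by a concave profile. The value of \eqref{P} is $M^{1-p}v_0^p/p$, and
\begin{equation}\label{eq:power}
c^*(t)=\frac{v_0}{M}Y(t)^{\frac1{p-1}},\qquad V^*(T)=\frac{v_0}{M}Y(T)^{\frac1{p-1}} .
\end{equation}
Between dates, $c^*$ moves in proportion to $\Zt^{1/(p-1)}$. At the dates, with $c^*(t_n):=V^*(T)$,
\begin{equation}\label{eq:ratchet}
c^*(t_l)=\max\Big\{c^*(t_l-),\ \max_{k<l}g(l-k)\,c^*(t_k)\Big\},\qquad l=1,\dots,n.
\end{equation}
Conversely, for every positive log-convex $g$ with $g(0)=1$ there is a price curve under which the optimal plan follows \eqref{eq:ratchet}.
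\end{corollary}

Take, for example, $g(h)=\alpha e^{\rho h\Delta}$ for $h\ge1$. For $\alpha=1$, rule \eqref{eq:ratchet} is a cliquet guarantee with minimum rate $\rho$, and it corresponds to a flat premium. For $\alpha\in(0,1)$ it protects a fraction $\alpha$ of a rolled-up high-water mark.

Deposits with hedgeable risk reduce to the same case. Let $N$, with $N(0)=1$, be the value of the self-financing liquid portfolio with constant volatility $\sigma_F$. Suppose that one unit invested at $t_k$ pays $N(t_l)/(N(t_k)d(l-k))$ at $t_l$. Put
\[
\gamma':=\gamma-(1-p)\sigma_F,\qquad W'(t):=W(t)-p\sigma_Ft .
\]

\begin{corollary}[Fixed-term assets with hedgeable risk]\label{cor:risky}
Assume that $\gamma'\ne0$ and that the price curve is generated by a concave profile when $\gamma$ is replaced by $\gamma'$. Then \eqref{eq:power} is the optimal plan, where the sequence $D$ in \eqref{eq:Y} is built from $(\gamma',W')$ instead of $(\gamma,W)$.
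\end{corollary}

The sign of $\gamma'$ is what separates the three parametric cases in \cite{H25}.

\section{Extension to freely chosen dates}\label{sec:cont}

Let $\omega:[0,T]\to\R$ be concave and continuous on $(0,T]$, with $\omega(0)=0$ and
\begin{equation}\label{eq:levy}
\liminf_{h\downarrow0}\frac{\omega(h)}{\sqrt{2h\ln(1/h)}}>|\gamma| .
\end{equation}
Terms are now measured in units of time. For $s\le t$, let
\[
A(s,t):=\sup\sum_i\Big(\ln\frac{Z(v_i)}{Z(u_i)}-\omega(v_i-u_i)\Big),
\]
where the supremum runs over finite, possibly empty, families of non-overlapping intervals $[u_i,v_i]\subset[s,t]$. Set
\[
Y(t):=\Zt(t)e^{-A(0,t)},\qquad d(h):=\EQ\big[e^{-A(0,h)}\big].
\]
A deposit of any term $h$ is offered at any time at the price $d(h)e^{-rh}$. A strategy may use any finite set of deterministic purchase and maturity dates in $[0,T]$.

\begin{proposition}[Value with freely chosen dates]\label{prop:cont}
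In this market, let Assumption \ref{ass:U} hold and let $v_0>\cu\int_0^Td(t)e^{-rt}dt+d(T)e^{-rT}\Vu$. The supremum in \eqref{P} equals the expected utility of the plan \eqref{eq:plan}--\eqref{eq:lambda}. It is approached by the ladders \eqref{eq:ladder} on dyadic grids. The plans of every maximizing sequence converge in measure to \eqref{eq:plan}.
\end{proposition}

We do not claim that the supremum is attained.

\textbf{Example.} Let $\omega(h)=a+\gamma^2h/2$ for $h>0$, with $a>0$. If $\kappa_1<\kappa_2<\dots$ are the positive roots of $\kappa\tan(a\kappa)=1$, then
\begin{equation}\label{eq:ex}
d(h)=\sum_{j\ge1}\frac{4\sin(a\kappa_j)}{2a\kappa_j+\sin(2a\kappa_j)}\,e^{-\gamma^2\kappa_j^2h/2}.
\end{equation}
Take $a=\pi/4$, so that $\kappa_1=1$, and $\gamma=0.2$, the base value in \cite{H25}. The yield spread $-h^{-1}\ln d(h)$ is then about $0.5\%$, $1.1\%$ and $1.5\%$ for terms of $5$, $10$ and $20$ years, and it tends to $2\%$. Concave profiles are therefore not confined to very small premia.

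\section{Conclusion}\label{sec:concl}

For a regular curve of riskless deposit prices in a Black--Scholes market, a common pricing kernel exists exactly when the ratchet profile is concave. In that case the ladder problem with lower bounds has an explicit solution for every investor in Assumption \ref{ass:U}, and the illiquidity premium makes a ratchet guarantee optimal.

Two questions remain open. The first is to find a condition on the shape of the forward premia alone that gives concavity for all sizes of the premia and of $\gamma$. The second is to describe optimal ladders for non-concave profiles, where by Theorem \ref{thm:nec} the kernel must depend on the investor.

\begin{thebibliography}{99}

\bibitem[Ang et~al.(2014)]{APW14}
Ang, A., D. Papanikolaou, and M.~M. Westerfield (2014). Portfolio choice with illiquid assets. \emph{Management Science} 60, 2737--2761.

\bibitem[Bank and El~Karoui(2004)]{BEK04}
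Bank, P. and N. El~Karoui (2004). A stochastic representation theorem with applications to optimization and obstacle problems. \emph{Annals of Probability} 32, 1030--1067.

\bibitem[Borell(1975)]{B75}
Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Inventiones Mathematicae} 30, 207--216.

\bibitem[Chen et~al.(2023)]{CLZ23}
Chen, Z., Z. Li, and Y. Zeng (2023). Portfolio choice with illiquid asset for a loss-averse pension fund investor. \emph{Insurance: Mathematics and Economics} 108, 60--83.

\bibitem[Cox and Leland(2000)]{CL00}
Cox, J.~C. and H.~E. Leland (2000). On dynamic investment strategies. \emph{Journal of Economic Dynamics and Control} 24, 1859--1880.

\bibitem[Desmettre and Seifried(2016)]{DS16}
Desmettre, S. and F.~T. Seifried (2016). Optimal asset allocation with fixed-term securities. \emph{Journal of Economic Dynamics and Control} 66, 1--19.

\bibitem[Dimmock et~al.(2024)]{DWY24}
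Dimmock, S.~G., N. Wang, and J. Yang (2024). The endowment model and modern portfolio theory. \emph{Management Science} 70, 1554--1579.

\bibitem[Dybvig(1988)]{D88}
Dybvig, P.~H. (1988). Inefficient dynamic portfolio strategies or how to throw away a million dollars in the stock market. \emph{Review of Financial Studies} 1, 67--88.

\bibitem[Dybvig(1995)]{D95}
Dybvig, P.~H. (1995). Dusenberry's ratcheting of consumption: optimal dynamic consumption and investment given intolerance for any decline in standard of living. \emph{Review of Economic Studies} 62, 287--313.

\bibitem[El~Karoui and Jeanblanc-Picqu\'e(1998)]{EKJ98}
El~Karoui, N. and M. Jeanblanc-Picqu\'e (1998). Optimization of consumption with labor income. \emph{Finance and Stochastics} 2, 409--440.

\bibitem[Havrylenko(2025)]{H25}
Havrylenko, Y. (2025). Framework for asset-liability management with fixed-term securities. arXiv:2502.19213.

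\bibitem[He and Pag\`es(1993)]{HP93}
He, H. and H.~F. Pag\`es (1993). Labor income, borrowing constraints, and equilibrium asset prices. \emph{Economic Theory} 3, 663--696.

\bibitem[Kramkov and S\^{\i}rbu(2006)]{KS06}
Kramkov, D. and M. S\^{\i}rbu (2006). Sensitivity analysis of utility-based prices and risk-tolerance wealth processes. \emph{Annals of Applied Probability} 16, 2140--2194.

\bibitem[Lakner and Nygren(2006)]{LN06}
Lakner, P. and L.~M. Nygren (2006). Portfolio optimization with downside constraints. \emph{Mathematical Finance} 16, 283--299.

\bibitem[{\L}ochowski(2011)]{Lo11}
{\L}ochowski, R. (2011). Truncated variation, upward truncated variation and downward truncated variation of Brownian motion with drift: their characteristics and applications. \emph{Stochastic Processes and their Applications} 121, 378--393.

\bibitem[Luxenberg et~al.(2022)]{L22}
Luxenberg, E., S. Boyd, M. Kochenderfer, M. van Beek, W. Cao, S. Diamond, A. Ulitsky, K. Menda, and V. Vairavamurthy (2022). Strategic asset allocation with illiquid alternatives. arXiv:2207.07767.

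\bibitem[Milevsky and Young(2007)]{MY07}
Milevsky, M.~A. and V.~R. Young (2007). Annuitization and asset allocation. \emph{Journal of Economic Dynamics and Control} 31, 3138--3177.

\bibitem[Miller and Myers(1988)]{MM88}
Miller, W. and E.~W. Myers (1988). Sequence comparison with concave weighting functions. \emph{Bulletin of Mathematical Biology} 50, 97--120.

\bibitem[Riedel(2009)]{R09}
Riedel, F. (2009). Optimal consumption choice with intolerance for declining standard of living. \emph{Journal of Mathematical Economics} 45, 449--464.

\bibitem[Ru{\ss} and Schelling(2018)]{RS18}
Ru{\ss}, J. and S. Schelling (2018). Multi cumulative prospect theory and the demand for cliquet-style guarantees. \emph{Journal of Risk and Insurance} 85, 1103--1125.

\end{thebibliography}

\appendix

\section{Proofs for Section \ref{sec:method}}\label{app:A}

Each $|\eta_{k,l}|$ is at most a constant plus $\sum_j|\xi_j|$. It therefore has exponential moments of all orders under $\Prob$ and $\Q$, which we use without comment.

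\begin{proof}[Proof of Lemma \ref{lem:budget}]
Since $d>0$, induction on $k$ shows that all terms in \eqref{eq:B} are $\Q$-integrable whenever \eqref{eq:B} holds.

(i) Put $x_0=v_0$ and $x_k=X(t_k-)$ for $1\le k\le n$. On $[t_k,t_{k+1}]$, the process $X(t_k)+\int_{t_k}^t\sigma\theta\,dW^{\Q}$ is a non-negative local $\Q$-martingale. The conditional Fatou lemma gives $X(t_k)\ge C_k+\EQ_k[x_{k+1}]$. Together with $X(T)=C_n$, this is \eqref{eq:B}. Conversely, martingale representation provides $\theta$ such that \eqref{eq:Xt} has the dynamics \eqref{eq:X} between dates, with left limit $x_{k+1}$ at $t_{k+1}$. Equality in \eqref{eq:B} says that its jumps are those in \eqref{eq:X} and that $X(T)=C_n$.

(ii) Let $s_k\ge0$ be the slack in \eqref{eq:B}. Multiply \eqref{eq:B} by $\widehat D_k$, take expectations and sum over $k$. Since $\psi_{l-1}(l)=\sum_{k<l}q_k(l)$, we obtain
\begin{align*}
x_0-\sum_k\EQ[\widehat D_kC_k]={}&\sum_k\EQ[\widehat D_ks_k]+\sum_{k\ge1}\EQ\big[x_k(\widehat D_{k-1}-\widehat D_k)\big]\\
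&+\sum_{k<l}\EQ\Big[q_k(l)\big(d(l-k)\widehat D_k-\EQ_k[\widehat D_l]\big)\Big].
\end{align*}
Every integrand on the right is non-negative.
\end{proof}

The next two lemmas assume that $\omega$ is concave. They rest on the fact that two shifts of a concave function cross at most once, which is also used in sequence alignment \citep{MM88}.

Call $b=(b(k),\dots,b(n))$ a \emph{$k$-barrier} if $b(l)-\omega(l-k)$ is non-increasing in $l$. For $j\ge k$, concavity makes $\omega(l-k)-\omega(l-j)$ non-increasing in $l\ge j$. Hence a $k$-barrier is also a $j$-barrier. For $y\le b(k)$, the \emph{path from $(k,y,b)$} is defined by $y_k=y$ and
\begin{equation}\label{eq:path}
y_l=\min\Big\{y_{l-1}+\xi_l,\ \min_{k\le j<l}\big(y_j+\omega(l-j)\big),\ b(l)\Big\},\qquad l>k.
\end{equation}
For $k\ge1$, the vector $b_{k-1}$ is a minimum of $k$-barriers and hence a $k$-barrier. The sequence $(\eta_l)_{l\ge k}$ is the path from $(k,\eta_k,b_{k-1})$.

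\begin{lemma}\label{lem:path}
Let $\omega$ be concave, let $b$ be a $k$-barrier, and let $(y_l)$ be the path from $(k,y,b)$.
\begin{enumerate}
\item[(i)] For $l\ge k$, we have $y_l=\eta_{k,l}+\min\{y,H_{k,l}(b)\}$.
\item[(ii)] If $y_i=b(i)$, then $(y_l)_{l\ge i}$ is the path from $(i,b(i),b)$, and $(y_l)_{l>i}$ is the path from $(i+1,y_{i+1},b)$.
\item[(iii)] For $k\ge1$, the difference $b_{k-1}(l)-b_k(l)$ is non-negative and non-increasing in $l\ge k$. Where it is positive, $\eta_l=\eta_k+\eta_{k,l}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $m_l:=\min\{y,H_{k,l}(b)\}$ and $z_l:=\eta_{k,l}+m_l$. Then $z_k=y$, and we check that $z$ satisfies \eqref{eq:path}. Since $m$ is non-increasing, \eqref{eq:eta} shows that $z_l$ is at most each term on the right of \eqref{eq:path}, written for $z$. It remains to find one term that equals $z_l$.

If $z_l=b(l)$, we are done. Otherwise $m_l<b(l)-\eta_{k,l}$, so $m_l=m_{l-1}$. If now $\eta_{k,l}=\eta_{k,l-1}+\xi_l$, then $z_l=z_{l-1}+\xi_l$. If not, $\eta_{k,l}=\eta_{k,j}+\omega(l-j)$ for some $k\le j<l$. Since $b$ is a $j$-barrier, for $j\le i\le l$ we have
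\[
b(i)-\eta_{k,i}\ \ge\ b(i)-\omega(i-j)-\eta_{k,j}\ \ge\ b(l)-\omega(l-j)-\eta_{k,j}\ =\ b(l)-\eta_{k,l}\ >\ m_l .
\]
Hence $m_l=m_j$ and $z_l=z_j+\omega(l-j)$.

(ii) For $k\le j\le i\le l$, we have $b(l)-\omega(l-j)\le b(i)-\omega(i-j)=y_i-\omega(i-j)\le y_j$. So for $l>i$, any of the terms $y_j+\omega(l-j)$ with $j\le i$ may be deleted from \eqref{eq:path}.

(iii) The difference equals $(b_{k-1}(l)-\omega(l-k)-\eta_k)^+$, which is non-increasing in $l$. Suppose it is positive at $l$. Then $b_{k-1}(j)-\eta_{k,j}\ge b_{k-1}(j)-\omega(j-k)>\eta_k$ for $k\le j\le l$. Now apply (i).
\end{proof}

The next identity says that $L_k$ is the value of the future payments net of the deposits already held.

\begin{lemma}\label{lem:value}
Let $\omega$ be concave, $1\le k\le n$, $b$ a $k$-barrier and $y\le b(k)$. Let $(y_l)$ be the path from $(k,y,b)$, and put
\[
G_l(y):=\exp(y_l-y-S_{k,l})\big(e_l(y_l)-\Psi_l(b)\big),\qquad \Lambda_k(y,b):=\sum_{l=k}^n\EQ[G_l(y)].
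\]
Then $\Lambda_k(y,b)=L_k(y,b)$.
\end{lemma}

\begin{proof}
We use backward induction on $k$. For $k=n$, both sides equal $e_n(y)-e_n(b(n))$. Let $k<n$ and assume the claim for all larger indices. In particular, $\Lambda_i(b(i),b)=0$ for $i>k$.

\textit{Step 1: $y=b(k)$.} Here $y+\omega(1)\ge b(k+1)$, so $y_{k+1}=\min\{b(k)+\xi_{k+1},b(k+1)\}$. Lemma \ref{lem:path}(ii) and the induction hypothesis give
\[
\Lambda_k(b(k),b)=e_k(b(k))-\Psi_k(b)+\EQ\big[e^{y_{k+1}-b(k)-\xi_{k+1}}L_{k+1}(y_{k+1},b)\big].
\]
The last integrand equals $L_{k+1}(b(k)+\xi_{k+1},b)$, because both vanish when $b(k)+\xi_{k+1}\ge b(k+1)$. By \eqref{eq:Psi}, $\Lambda_k(b(k),b)=0=L_k(b(k),b)$.

\textit{Step 2: $y<b(k)$.} Write $H_l:=H_{k,l}(b)$. By Lemma \ref{lem:path}(i), $G_l$ is pathwise locally Lipschitz. Its right derivative at $z<b(k)$ is
\[
G_l'(z)=D_{k,l}\,e_l'(z+\eta_{k,l})\,\mathbf 1_{\{z<H_l\}}-G_l(z)\,\mathbf 1_{\{z\ge H_l\}} .
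\]
Let $\tau:=\min\{l:H_l\le z\}$, with $\min\emptyset=\infty$. This is a stopping time with $\tau>k$ and $\{z\ge H_l\}=\{\tau\le l\}$. On $\{\tau=i\}$, the path from $(k,z,b)$ equals $b(i)$ at index $i$. By Lemma \ref{lem:path}(ii), on this event
\[
\EQ_i\Big[\sum_{l\ge i}G_l(z)\Big]=e^{b(i)-z-S_{k,i}}\Lambda_i(b(i),b)=0 .
\]
Thus $\sum_l\EQ[G_l(z)\mathbf 1_{\{z\ge H_l\}}]=0$ for every $z<b(k)$. We integrate over $z\in[y,b(k)]$ and use Step 1, Fubini's theorem and $H_l\le b(k)$:
\[
\Lambda_k(y,b)=-\sum_{l=k}^n\EQ\Big[D_{k,l}\int_y^{\max\{y,H_l\}}e_l'(z+\eta_{k,l})\,dz\Big]=L_k(y,b).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rep}]
Since $D$ is a deflator, Lemma \ref{lem:budget}(ii) shows that no smaller capital suffices. Define $\psi$ and $x$ by \eqref{eq:ladder}. Both are non-negative and adapted.

\textit{Step 1: deposits are never sold.} By \eqref{eq:L} and \eqref{eq:Psi},
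\[
\Psi_l(b)=e_l(b(l))+\sum_{i>l}\EQ\big[D_{l+1,i}\big(e_i(u_i)-e_i(u_i+w_i^+)\big)\big],
\]
where
\[
u_i:=b(l)+\xi_{l+1}+\eta_{l+1,i},\qquad w_i:=\min_{l<j\le i}\big(b(j)-b(l)-\xi_{l+1}-\eta_{l+1,j}\big).
\]
Subtract from $b$ a non-negative, non-increasing vector. Then $b(l)$ and $u_i$ do not increase, and $w_i$ does not decrease. Since $e_i$ is convex and non-increasing, $e_i(u)-e_i(u+w^+)$ is non-increasing in $u$ and non-decreasing in $w$. So $\Psi_l(b)$ does not decrease. By Lemma \ref{lem:path}(iii), $q_k(l)\ge0$ for $k\ge1$. Also $q_0(l)=\Psi_l(b_0)\ge0$.

\textit{Step 2: conditions \eqref{eq:CS} hold for $D$.} Let $k\ge1$. If $b_k(l)=b_{k-1}(l)$, then the two vectors agree on $\{l,\dots,n\}$ by Lemma \ref{lem:path}(iii), and so $q_k(l)=0$. If $\eta_k=b_{k-1}(k)$, then $x_k=0$. Together with the monotonicity in Lemma \ref{lem:path}(iii), this proves claim (iii).

On the $\F(t_k)$-measurable event $\{b_k(l)<b_{k-1}(l)\}$, the same lemma gives $D_l=D_kD_{k,l}$, so $\EQ_k[D_l]=d(l-k)D_k$. For $k=0$ this equality is \eqref{eq:gen}. Finally, $D_k<D_{k-1}$ implies $\eta_k=b_{k-1}(k)$ and hence $x_k=0$.

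\textit{Step 3: the budget.} For $k=0,\dots,n$,
\[
x_k=\sum_{l\ge k}\EQ_k\Big[\frac{D_l}{D_k}\big(C_l-\psi_{k-1}(l)\big)\Big].
\]
For $k=0$ this is the definition of $x_0$. For $k\ge1$ it is Lemma \ref{lem:value} at $(\eta_k,b_{k-1})$, since the later $\xi_j$ are independent of $\F(t_k)$. For $k=n$ it is \eqref{eq:B} with equality. For $k<n$, insert $\psi_{k-1}(l)=\psi_k(l)-q_k(l)$ for $l>k$ and use the same identity for $k+1$:
\[
x_k+\psi_{k-1}(k)=C_k+\sum_{l>k}\frac{\EQ_k[D_l]}{D_k}\,q_k(l)+\EQ_k\Big[\frac{D_{k+1}}{D_k}x_{k+1}\Big].
\]
By Step 2, this is \eqref{eq:B} with equality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:budget}, every admissible strategy satisfies
\begin{equation}\label{eq:static}
\EP\Big[\int_0^TY(t)c(t)\,dt+Y(T)V(T)\Big]=\sum_k\EQ[D_kC_k]\le v_0 .
\end{equation}
Since $\EQ[D_k]=d(k)$, the lower bounds force $v_0\ge v_0^{\min}$. Conversely, $v_0^{\min}$ pays for consumption $\cu$ in the first period and for deposits that match all later minimal payments.

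By Assumption \ref{ass:U}(i), the left side of \eqref{eq:lambda} is finite and continuous in $\lambda$. It tends to $\infty$ as $\lambda\downarrow0$ and to $v_0^{\min}$ as $\lambda\uparrow\infty$. It is strictly decreasing as long as it exceeds $v_0^{\min}$. So $\lambda$ exists and is unique.

By Assumption \ref{ass:U}, the functions \eqref{eq:e} are non-negative, convex, non-increasing and of exponential growth. The payments \eqref{eq:C} of the plan \eqref{eq:plan} are $e_k(\eta_k)$. Proposition \ref{prop:rep}, equation \eqref{eq:lambda} and Lemma \ref{lem:budget}(i) show that the strategy in (ii) is admissible and generates this plan.

The rate $c^*(t)$ is the unique maximizer of $U_1(t,x)-\lambda Y(t)x$ over $x\ge\cu$. Hence
\begin{equation}\label{eq:point}
U_1(t,x)\le U_1(t,c^*(t))+\lambda Y(t)\big(x-c^*(t)\big),\qquad x\ge\cu,
\end{equation}
with equality only at $x=c^*(t)$. The same holds for $U_2$ and $V^*(T)$. Taking $x=\cu+1$, respectively $x=\Vu+1$, bounds the utility of the plan from below by an integrable variable. Concavity bounds it from above by an affine function of the plan. So its expected utility is finite. Now insert any feasible plan in \eqref{eq:point}, integrate, and use \eqref{eq:static} and \eqref{eq:lambda}. This gives optimality and uniqueness.
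\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
If $\omega$ is concave, apply Proposition \ref{prop:rep} with $e_l(y)=e^{-y}$ and all other functions zero. The required capital is $\EQ[1/Z(t_l)]=1$, so (ii) holds with $\widehat D=D$.

Now assume (ii). Suppose that $\omega$ is concave on $\{0,\dots,l\}$. By the first part, applied with horizon $t_l$, unit capital finances $1/(Z(t_l)D_l)$. Both $D$ and $\widehat D$ are deflators, so Lemma \ref{lem:budget}(ii) gives $\EP[\widehat D_l/D_l]\le1$ and $\EP[D_l/\widehat D_l]\le1$. Since $x+1/x>2$ for positive $x\neq1$, it follows that $\widehat D_l=D_l$.

It remains to prove concavity. Regularity gives $\omega(2)<2\omega(1)$ when $n\ge2$. Suppose that $\omega$ is not concave, and take the smallest $h\ge2$ such that, with $u:=h+1$,
\[
\omega(u)>w:=\omega(h)+s,\qquad\text{where }s:=\omega(h)-\omega(h-1)<\omega(1).
\]
Then $\widehat D_l=D_l$ for $l\le h$. Let $\omega'$ agree with $\omega$ on $\{0,\dots,h\}$, and let $\omega'(u):=w$. This profile is concave, and its first increment is strictly the largest. Hence $\omega'(i+j)<\omega'(i)+\omega'(j)$ for $i,j\ge1$ with $i+j\le u$.

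Put $y:=\ln(Z(t_u)\widehat D_u)$, and let $(x,\psi)$ finance the payment $e^{-y}$ at $t_u$ from unit capital. We may set to zero all positions that refer to dates after $t_u$. The payment has $\widehat D$-price $1$, so \eqref{eq:B} holds with equality and \eqref{eq:CS} holds. Let $\beta_k:=-\ln\psi_k(u)\in(-\infty,\infty]$, which is non-increasing in $k$, with $\beta_{-1}=\infty$.

We have $y\le\eta_h+\xi_u$ and $e^{-y}=x_u+e^{-\beta_h}$, and $x_u=0$ if $y<\eta_h+\xi_u$. Therefore
\[
y=\min\{\eta_h+\xi_u,\beta_h\}.
\]
The deflator property and \eqref{eq:CS} give, for $0\le k\le h$,
\begin{equation}\label{eq:foc}
\EP_k[e^y]\le d(u-k)e^{\eta_k},\qquad\text{with equality on }\{\beta_k<\beta_{k-1}\}.
\end{equation}
For $k=h$, since $\Phi_1$ is strictly increasing, this means $\beta_h=\min\{\beta_{h-1},\eta_h+\omega(1)\}$.

\textit{Step 1: $\beta_{h-1}$ is a.s. constant on $\Gamma:=\{\xi_1>s,\ \xi_2,\dots,\xi_h>\omega(1)\}$.}
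On $\Gamma$, each of the market edges with lengths $\xi_2,\dots,\xi_h$ can be replaced by a shorter deposit edge. Merging consecutive deposit edges shortens a path further. So for $1\le k\le h$,
\[
\eta_{k,h}=\omega(h-k),\qquad \eta_k=\min\{\omega(k),\,\xi_1+\omega(k-1)\}.
\]
It follows that $\eta_h=\omega(h)<\eta_k+\eta_{k,h}$ on $\Gamma$ for $1\le k<h$. For $k=h-1$ this gives $D_h<D_{h-1}$, so $x_h=0$ on $\Gamma$.

Next, $\Q(\Gamma\mid\F(t_k))>0$ a.s. on $\Gamma$. Together with \eqref{eq:sub}, the strict inequality above gives $\EQ_k[D_h]<d(h-k)D_k$ on $\Gamma$. Hence $q_k(h)=0$ on $\Gamma$ for $1\le k<h$. The budget equation at $t_h$ therefore reads, on $\Gamma$,
\[
\psi_0(h)=d(1)\big(e^{-\beta_h}-e^{-\beta_{h-1}}\big)+\EQ_h\Big[\big(e^{-\omega(h)-\xi_u}-e^{-\beta_h}\big)^+\Big],
\]
with $\beta_h=\min\{\beta_{h-1},\omega(h)+\omega(1)\}$. The right side is a strictly increasing deterministic function of $\beta_{h-1}$, and the left side is constant. So $\beta_{h-1}$ equals a constant $\beta^*\in(-\infty,\infty]$ on $\Gamma$.

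\textit{Step 2: $\beta^*>w$.}
We compare $\beta$ with the barrier of $\omega'$, by a stopping argument of the kind used in \cite{BEK04}. Put
\[
\beta'_j:=\min_{i\le j}\big(\eta_i+\omega'(u-i)\big),\qquad y':=\min\{\eta_h+\xi_u,\beta'_h\}.
\]
Thus $y'$ is $\eta_u$ for the profile $\omega'$. By Lemma \ref{lem:path}(iii), for $1\le j\le h$,
\begin{equation}\label{eq:foc2}
\EP_j[e^{y'}]=d(u-j)e^{\eta_j}\qquad\text{on }\{\beta'_j<\beta'_{j-1}\}.
\end{equation}
For $0\le k<h$, let $\Gamma_k:=\{\xi_1,\dots,\xi_k>\omega(1)\}$, where $\Gamma_0$ is the whole space. On $\Gamma_k$ we have $\eta_i=\omega(i)$ for $i\le k$, so $\beta'_k=w$. We claim that
\begin{equation}\label{eq:strict}
\EP_k[e^{y'}]<d(u-k)e^{\eta_k}\qquad\text{on }\Gamma_k .
\end{equation}
For $k=0$ this is $\Phi_u(w)<\Phi_u(\omega(u))$, which holds by regularity. For $k\ge1$ we always have $y'\le\eta_k+\eta_{k,u}$. With positive conditional probability $\eta_{k,u}=\omega(u-k)$, and then the inequality is strict, because $y'\le w<\omega(k)+\omega(u-k)$. This proves \eqref{eq:strict}.

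We show by induction on $k$ that $B_k:=\Gamma_k\cap\{\beta_k\le w\}$ is a null set. On $B_k$ we have $\beta_k<\beta_{k-1}$ a.s., by the induction hypothesis or because $\beta_{-1}=\infty$. So \eqref{eq:foc} is an equality there. Let $\tau$ be the first $j\in\{k+1,\dots,h\}$ with $\beta'_j<\beta_j$, and let $\tau:=u$ if there is none.

On $B_k\cap\{\tau=j\}$ with $j\le h$, we have $\beta'_j<\beta_j\le\beta_{j-1}\le\beta'_{j-1}$. So $\EP_j[e^y]\le\EP_j[e^{y'}]$ by \eqref{eq:foc} and \eqref{eq:foc2}. On $B_k\cap\{\tau=u\}$, we have $y\le y'$. Hence
\[
d(u-k)e^{\eta_k}=\EP_k[e^y]\le\EP_k[e^{y'}]\qquad\text{on }B_k ,
\]
and \eqref{eq:strict} shows that $B_k$ is null. Since $\Gamma\cap\Gamma_{h-1}$ has positive probability, $\beta^*>w$.

\textit{Step 3: contradiction.}
On $\Gamma$ we have $\beta_1\ge\beta_{h-1}=\beta^*$. As $\xi_2,\dots,\xi_h$ are independent of $\F(t_1)$, it follows that $\beta_1\ge\beta^*$ a.s. on $\{s<\xi_1<\omega(1)\}$. We work on this event, where $\eta_1=\xi_1$. For $1\le i\le h$ we have $\omega(i)-\eta_{1,i}\ge\omega(i)-\omega(i-1)\ge s$. So Lemma \ref{lem:path}(i) gives
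\[
\eta_j\ge s+\eta_{1,j},\qquad 1\le j\le h .
\]
Now let $\tau$ be the first $j\in\{2,\dots,h\}$ with $\beta_j<\beta_{j-1}$, and let $\tau:=u$ if there is none. On $\{\tau=j\}$ with $j\le h$, \eqref{eq:foc} gives
\[
\EP_j[e^y]=\EP_j\big[e^{\eta_j+\eta_{j,u}}\big]\ge\EP_j\big[e^{s+\eta^\circ_{1,u}}\big].
\]
On $\{\tau=u\}$, we have $y=\min\{\eta_h+\xi_u,\beta_1\}\ge\min\{s+\eta^\circ_{1,u},\beta^*\}$. Combining both cases with \eqref{eq:foc} for $k=1$, we get
\[
d(h)e^{\xi_1}\ \ge\ \EP_1[e^y]\ \ge\ e^s\,\Phi_h(\beta^*-s).
\]
But $\beta^*-s>\omega(h)$, so $\Phi_h(\beta^*-s)>d(h)$ by regularity. The last display then fails when $\xi_1$ is close enough to $s$, and this event has positive probability.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:curves}]
(i) Put $w:=2\omega(n-1)-\omega(n-2)$. If all $\xi_j$ exceed $\omega(1)$, then $\eta^\circ_{0,n}=\min_{0<j<n}(\omega(j)+\omega(n-j))$. This exceeds $w$ by the strict subadditivity noted in the previous proof. Hence $\Phi_n(w)<\Phi_n(\infty)$. So $d(n)\le\Phi_n(w)$ holds exactly when the last step is regular and $\omega(n)\le w$.

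(ii) Put $\ell:=\ln(1/\varepsilon)$ and $\delta_0:=0$. We prove by induction on $h$ that step $h$ is regular for small $\varepsilon$ and that $\omega(h)\sim\sqrt{2\nu h\ell}$. Strict concavity then follows from that of the square root. Assume the claim for all terms below $h$. We first show that
\begin{equation}\label{eq:gap}
\Phi_h(\infty)-d(h)=\varepsilon\Delta(\delta_h-\delta_{h-1})+o(\varepsilon).
\end{equation}
For $h=1$ this follows from $\Phi_1(\infty)=1$. For $h\ge2$, put
\[
R:=\exp(\eta^\circ_{0,h}-S_{0,h})-D_{0,h-1}-D_{1,h}+D_{1,h-1}.
\]
Then $|R|\le2$ and $\EQ[R]=\Phi_h(\infty)-2d(h-1)+d(h-2)$.

Call a deposit edge $i\to j$ useful if $S_{i,j}>\omega(j-i)$. Any other deposit edge can be replaced by market edges. If no edge $0\to i$ with $i<h$ is useful, then the first and third terms of $R$ cancel, and so do the second and fourth. In the same way, $R=0$ if no edge $j\to h$ with $j>0$ is useful.

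For $0<i,j<h$, the sums $S_{0,i}$ and $S_{j,h}$ have a correlation $\varrho\in[0,1)$. If both edges are useful, then both standardized sums exceed $(1+o(1))\sqrt{2\ell}$. A Gaussian tail bound for their sum shows that this has $\Q$-probability at most $\varepsilon^{2/(1+\varrho)+o(1)}=o(\varepsilon)$. Thus $\EQ[R]=o(\varepsilon)$, and expanding $d$ in $\varepsilon$ gives \eqref{eq:gap}.

By \eqref{eq:gap}, step $h$ is regular for small $\varepsilon$. Moreover, the non-increasing function
\[
J(w):=\Phi_h(\infty)-\Phi_h(w)=\EP\big[(e^{\eta^\circ_{0,h}}-e^w)^+\big]
\]
is of exact order $\varepsilon$ at $w=\omega(h)$. Let $w=x\sqrt{2\nu h\ell}$. If $x>1$, then $\eta^\circ_{0,h}\le S_{0,h}$ gives $J(w)\le\Q(S_{0,h}>w)=\varepsilon^{x^2+o(1)}$.

If $0<x<z<1$, consider the event that all of $\xi_1,\dots,\xi_h$ lie in $z\sqrt{2\nu\ell/h}+[0,1]$. It has $\Prob$-probability $\varepsilon^{z^2+o(1)}$. On this event, for small $\varepsilon$, no edge of term less than $h$ is useful. So $\eta^\circ_{0,h}=S_{0,h}\ge w+1$ there, and $J(w)\ge\varepsilon^{z^2+o(1)}$. The two bounds give $\omega(h)\sim\sqrt{2\nu h\ell}$.

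(iii) The function $\ln d$ is strictly decreasing and strictly concave, with $\ln d(0)=0$. Assume that $\omega(j)\to\ln d(j)$ for $j<h$. As $\gamma\to0$, all $\xi_j$ tend to $0$. So the length of every path from $0$ to $h$, other than the deposit edge $0\to h$, tends to a constant larger than $\ln d(h)$. Let $m$ be the smallest of these constants. By dominated convergence, $\Phi_h(w)\to e^{\min\{m,w\}}$ for every $w\in(-\infty,\infty]$. Hence step $h$ is regular for small $|\gamma|$, and $\omega(h)\to\ln d(h)$. Strict concavity of $\omega$ follows from that of $\ln d$.
\end{proof}

\section{Proofs for Sections \ref{sec:power} and \ref{sec:cont}}\label{app:B}

\begin{proof}[Proof of Corollary \ref{cor:power}]
Theorem \ref{thm:main} with $I_1(t,z)=I_2(z)=z^{1/(p-1)}$ gives \eqref{eq:power} and the value. By \eqref{eq:eta},
\[
Y(t_l)=\min\Big\{Y(t_l-),\ \min_{k<l}Y(t_k)\,e^{\omega(l-k)-r(t_l-t_k)}\Big\}.
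\]
Raising this to the negative power $1/(p-1)$ gives \eqref{eq:ratchet}. For the converse, the profile $\omega(h):=rh\Delta-(1-p)\ln g(h)$ is concave, and we define $d$ by \eqref{eq:gen}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:risky}]
Put $f(t):=\EP[N(t)^p]$. Let $\Prob'$ and $\Q'$ have the density processes $N^p/f$ and $\Zt N$ with respect to $\Prob$. Then $W'$ is a Wiener process under $\Prob'$, and the density process of $\Q'$ with respect to $\Prob'$ is
\[
Z'(t)=f(t)\Zt(t)N(t)^{1-p}=\exp\big(-\gamma'W'(t)-\tfrac12\gamma'^2t\big).
\]
In units of $N$, liquid wealth satisfies \eqref{eq:X} with $r=0$, the measure $\Q'$ and consumption $c/N$. The objective becomes a $\Prob'$-expectation with utilities $f(t)x^p/p$. Theorem \ref{thm:main} gives $c^*/N=(\lambda Z'D_k/f)^{1/(p-1)}$ on $[t_k,t_{k+1})$. This is $c^*=(\lambda\Zt D_k)^{1/(p-1)}$, and the same holds at $T$. Changing measure back to $\Prob$ turns the budget equation into \eqref{eq:lambda}.
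\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cont}]
\textit{Step 1: moments.} By continuity, the supremum defining $A$ may be restricted to endpoints that are dyadic multiples of $T$. By \eqref{eq:levy} and L\'evy's modulus of continuity, all intervals shorter than some random $h_0>0$ contribute non-positive terms. Hence $A(0,T)<\infty$ a.s. It is a countable supremum of jointly Gaussian variables with variances at most $\gamma^2T$. Such a supremum, if a.s. finite, has a Gaussian upper tail \citep{B75}. So $Y(t)$ and $1/Y(t)$ have moments of all orders, uniformly in $t$. As in the proof of Theorem \ref{thm:main}, equation \eqref{eq:lambda} has a unique solution and the plan \eqref{eq:plan} has finite expected utility.

\textit{Step 2: upper bound.} We have $A(0,t)\ge A(0,s)+A(s,t)$. Under $\Q$, the last term is independent of $\F(s)$ and distributed as $A(0,t-s)$. So $e^{-A(0,\cdot)}$, sampled on any finite grid containing $0$ and $T$, is a deflator. The proof of Lemma \ref{lem:budget} does not use equal spacing, and $A(0,\cdot)$ is non-decreasing between grid points. Hence every admissible strategy satisfies $\EP[\int_0^TYc\,dt+Y(T)V(T)]\le v_0$. Now \eqref{eq:point} gives the upper bound.

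\textit{Step 3: lower bound.} On the grid with $\Delta=2^{-j}T$, use the concave profile $h\mapsto\omega(h\Delta)$. Its ratchet kernel is $Y^j(t)=\Zt(t)e^{-A^j(t)}$, where $A^j(t)$ is the supremum $A(0,t)$ restricted to grid intervals. We have $0\le A^j(t)\uparrow A(0,t)$. In particular, the prices generated on the grid are at least the true prices.

Fix $\lambda'>\lambda$. By Proposition \ref{prop:rep}, the plan \eqref{eq:plan} built from $\lambda'Y^j$ is attained at the grid prices from a capital equal to its $Y^j$-price. By Step 1 and dominated convergence, this capital tends to the $Y$-price of the plan built from $\lambda'Y$, which is less than $v_0$. So for large $j$ the same strategy is admissible from $v_0$ at the true prices, with all savings left in the bank account. Its expected utility is at least that of the plan built from $\lambda'Y^j$. Let $j\to\infty$ and then $\lambda'\downarrow\lambda$, again using dominated convergence.

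\textit{Step 4: convergence of plans.} Along a maximizing sequence, the non-negative gaps in \eqref{eq:point} and in its terminal version tend to $0$ in $L^1$. At each point, the gap is a convex function of $x$ that vanishes only at the optimizer. Passing to a.e. convergent subsequences gives convergence in measure.
\end{proof}

\begin{proof}[Proof of \eqref{eq:ex}]
Put $B:=-\gamma W^{\Q}$. Then $A(0,t)=\sup\sum_i(B(v_i)-B(u_i)-a)$, the upward truncated variation of \cite{Lo11}. Let $\widehat B=B+R^0-R^a$ be $B$ reflected in $[0,a]$ and started at $0$, where $R^0$ and $R^a$ increase only at $0$ and at $a$.

For every interval, $B(v)-B(u)-a\le R^a(v)-R^a(u)$. Equality holds for an interval that starts at a visit of $\widehat B$ to $0$, ends at a visit to $a$, and contains no further visit to $0$. Finitely many non-overlapping intervals of this kind carry all the growth of $R^a$ on $[0,t]$. So $A(0,t)=R^a(t)$.

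By It\^o's formula, $d(h)=\phi(h,0)$, where
\[
\phi_h=\tfrac12\gamma^2\phi_{xx}\ \text{ on }(0,a),\qquad \phi_x(h,0)=0,\qquad \phi_x(h,a)=-\phi(h,a),\qquad \phi(0,\cdot)=1 .
\]
Expanding $\phi$ in the eigenfunctions $\cos(\kappa_jx)$ gives \eqref{eq:ex}.
\end{proof}

\end{document}
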